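# Target frequencies erode the spectral bulk of trained feedback networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a feedback network fixes only those closed-loop eigenvalues that generate the target. The others decide whether, and how fast, the network settles on the learned dynamics. In this work, we determine them for linear Gaussian reservoirs trained by least squares on a target whose number of frequencies is proportional to the network size. We prove that the target frequencies act as repelling electric charges: the remaining eigenvalues fill, with unchanged density, a droplet smaller than the disc of the untrained network. We also locate the edge of the spectrum. This gives the exact relaxation rate of the trained network for all but countably many loads, and shows that the rate strictly increases with the load. The results extend to unstable reservoirs, provided the target eigenvalues lie outside the disc. In that case there is a sharp critical load, below which the trained network has extensively many unstable modes and above which it has none.

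## 1 Introduction

A recurrent network can be made to generate a signal by training a readout and feeding it back as input [1, 2]. The training objective only asks that the target be a solution of the closed-loop dynamics. It does not ask that this solution attract nearby activity, and spurious slow or unstable modes are a common cause of failure [3, 4].

Linear reservoirs reduce this problem to a question about eigenvalues. Susman, Mastrogiuseppe, Brenner and Barak [5] considered a Gaussian reservoir of strength $g<1$ trained on one sinusoid. They found that, in the large-network limit, the least-squares (LS) readout creates the two required outliers and no others, whereas other exact readouts can destabilize the network. They also pointed out the lack of a theory that predicts trained dynamics from the properties of the reservoir and of the target.

Later work has addressed richer targets. Rank-one feedback was used to place several eigenvalues in [6], and targets with finitely many Fourier modes were studied by Hakim and Karma (see the account in [7]). Saqib and Padoan [8] showed that exact training leaves the remaining eigenvalues completely free. Kaplan, Padoan and Bizyaeva [7] identified them, for the LS readout, with the eigenvalues of a compression of the connectivity. They deduced stability under the assumption that the reservoir is contracting on the unexcited directions. For Gaussian reservoirs, contraction in all directions holds only up to $g=1/\sqrt2$.

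These results do not say where the remaining eigenvalues are. Does the circular bulk survive when the target uses a finite fraction of the network's dimensions? What sets the relaxation rate? Is $g=1$ still the boundary of stability after learning?

In this work, we answer these questions. We show that the bulk is replaced by the solution of an electrostatic problem in which the target frequencies are charges. We then control the outliers, which a limiting density cannot detect. Together, the two results predict the stability of the trained network from $g$ and the distribution of target frequencies alone.

## 2 Results

### 2.1 Open loop: targets with many frequencies

We consider the linear reservoir of [5],
$$\dot x=-x+Jx+m\,f(t).\tag{1}$$
The entries of $J\in\mathbb R^{N\times N}$ are independent $\mathcal N(0,g^2/N)$, and $m$ is an independent standard Gaussian vector. The target is a deterministic real signal $f(t)=\sum_{k=1}^Kc_ke^{i\omega_kt}$, with distinct frequencies and non-zero amplitudes. We write
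$$\lambda_k=1+i\omega_k,\qquad R(z)=(z-J)^{-1}.$$

The bounded solution of (1) is $\sum_kc_ke^{i\omega_kt}R(\lambda_k)m$. It spans the subspace $V=\operatorname{span}\{R(\lambda_k)m\}$, which almost surely has dimension $K$ when $K\le N$. The LS readout $n$ is the vector of least norm that satisfies
$$n^\top R(\lambda_k)m=1,\qquad k=1,\dots,K.\tag{2}$$

We let $K$ grow with $N$. Throughout, the $\lambda_k$ lie in a fixed compact, conjugation-symmetric subset $\Lambda$ of the line $\operatorname{Re}\lambda=1$, and
$$\min_{\lambda\in\Lambda}|\lambda|>g,\qquad \frac1N\sum_{k=1}^K\delta_{\lambda_k}\to\nu\ \text{ weakly},\qquad \alpha:=\nu(\Lambda)\in(0,1).\tag{3}$$
We call $\alpha$ the *load*. The first condition is automatic for $g<1$. For $g\ge1$ it requires $\omega^2>g^2-1$. *With high probability* means with probability at least $1-e^{-cN}$, for some $c>0$ and all large $N$.

### 2.2 Closing the loop: transverse dynamics

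The trained network obeys $\dot x=-x+(J+mn^\top)x$. By (2), each $R(\lambda_k)m$ is an eigenvector of $J+mn^\top$ with eigenvalue $\lambda_k$. Hence $V$ is invariant and carries the target.

Let $P$ be the orthogonal projection onto $V^\perp$. Since $n\in V$, the component $Px$ evolves autonomously [7, 8]:
$$\frac{d}{dt}Px=(D-1)Px,\qquad D=PJP\big|_{V^\perp}.\tag{4}$$
The closed-loop spectrum therefore consists of the $\lambda_k$ and of the $N-K$ eigenvalues of $D$. We call the trained network *stable* if all eigenvalues of $D$ have real part less than 1.

If $V$ were independent of $J$, then $D$ would be a smaller Gaussian matrix. But $V$ is the reservoir's own representation of the target, and it depends on $J$ in an extensive number of directions.

### 2.3 Emergence of a droplet

Fix $r$ with $g<r<\min_\Lambda|\lambda|$, and let $\mathbb D=\{|z|\le r\}$. Define
$$h(z)=\int\log|z-\lambda|\,d\nu(\lambda),\qquad Q(z)=\frac{|z|^2}{g^2}-2h(z).$$
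Let $\varrho$ be the unique minimizer of
$$\mathcal E(\varrho)=\int Q\,d\varrho-\iint\log|z-w|\,d\varrho(z)\,d\varrho(w)\tag{5}$$
among positive measures of mass $1-\alpha$ on $\mathbb D$. Its support $\Omega$ is the *droplet*. We also need the effective potential and its zero set:
$$u_\varrho(z)=\int\log|z-w|\,d\varrho(w),\qquad U=Q-2u_\varrho-\gamma,\qquad \Omega^*=\{z\in\mathbb D:U(z)=0\},$$
where $\gamma=\min_{\mathbb D}(Q-2u_\varrho)$.

**Proposition 1.**

1. *We have $\Omega\subset\Omega^*\subset\{|z|\le g\}$, and $\varrho$ has constant density $1/(\pi g^2)$ on $\Omega$. The set $\Omega^*$ meets the real axis.*
2. *If $\nu'\ge\nu$ and $\nu'\ne\nu$, then $\Omega^*(\nu')\subset\Omega(\nu)$ and $\max\operatorname{Re}\Omega^*(\nu')<\max\operatorname{Re}\Omega(\nu)$. Here $\nu=0$ is allowed, with $\Omega(0)=\{|z|\le g\}$.*

In particular, the droplet does not depend on $r$. Our first main result is that it describes the trained network.

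**Theorem 2.** *Let $z_1,\dots,z_{N-K}$ be the eigenvalues of $D$. For every bounded continuous $\chi$ and every $\varepsilon>0$, with high probability,*
$$\Big|\frac1N\sum_j\chi(z_j)-\frac1{\pi g^2}\int_\Omega\chi\,d^2z\Big|<\varepsilon .$$

Learning thus removes a fraction $\alpha$ of the area of the disc, and the target frequencies determine which part is removed.

Problem (5) is familiar from random normal matrices, where it describes Hele-Shaw flow [9, 10]. For a single point charge it was solved in closed form in [11]. That solution applies to slow targets ($\nu=\alpha\delta_1$, $g<1$), for which the boundary of the droplet is a Joukowski curve.

### 2.4 Absence of outliers

Theorem 2 does not decide stability, since one outlier is enough to destroy it. Our second main result excludes such outliers.

**Theorem 3.** *Let $\Gamma$ be the convex hull of $\Omega^*$. For every $\varepsilon>0$ there is $C$ such that, with high probability,*
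$$\|(z-D)^{-1}\|\le C\qquad\text{whenever }\operatorname{dist}(z,\Gamma)\ge\varepsilon .$$

The proof distinguishes two kinds of modes. A mode that is weakly coupled to $V$ can be moved without disturbing the rest of the network. We show that moving it into $\Omega^*$ gains an exponential factor in probability, so it cannot lie elsewhere (Appendix 4.3).

A strongly coupled mode cannot be moved in this way. However, in a basis adapted to the target, the connectivity near the interface between $V$ and $V^\perp$ is governed by normal operators. This confines such modes to $\Gamma$ (Appendix 4.4).

### 2.5 Predicting stability of trained networks

We now fix a symmetric probability measure $\hat\nu$ on $\Lambda$ and vary the load, setting $\nu=\alpha\hat\nu$. Let $a(\alpha)=\max\operatorname{Re}\Omega(\alpha\hat\nu)$.

**Corollary 4.** *The function $a$ is strictly decreasing, and $a(0)=g$.*

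1. *Let $\alpha\in(0,1)$ be a continuity point of $a$, which excludes at most countably many loads. For every $\varepsilon>0$ there is $C$ such that, with high probability,*
$$\Big|\max_j\operatorname{Re}z_j-a(\alpha)\Big|\le\varepsilon,\qquad \|e^{t(D-1)}\|\le Ce^{-(1-a(\alpha)-\varepsilon)t}\quad(t\ge0).$$
2. *If $g>1$, then $\alpha_c=\inf\{\alpha:a(\alpha)<1\}$ lies in $(0,1)$. For every $\alpha>\alpha_c$, the trained network is stable with high probability. For every $\alpha<\alpha_c$, with high probability it has at least $cN$ unstable eigenvalues, for some $c>0$.*
3. *As the smallest $|\omega|$ in the support of $\hat\nu$ tends to infinity, $a(\alpha)\to g\sqrt{1-\alpha}$. If $g>1$, then $\alpha_c\to1-1/g^2$.*

For $g<1$, the trained network therefore relaxes towards $V$ strictly faster than the untrained reservoir relaxes to rest. For $g>1$, a rich enough target removes every unstable mode, although (2) makes no reference to stability.

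## 3 Discussion

The analysis of [5] treats the trained spectrum as an unchanged disc together with target outliers. We have shown how this picture changes at positive load. The internal representation of the target takes up part of the reservoir's spectrum, and the boundary of stability moves from $g=1$ to the point where the droplet crosses the line $\operatorname{Re}z=1$.

The confinement of unassigned roots by a minimum-norm condition has a classical counterpart in linear prediction [12]. There, the underlying operator is a shift, whose numerical range is already confined to the unit disc. A Gaussian reservoir has a numerical range larger than its spectrum, so the normality that we use has to be proved. It comes from identities analogous to the string equation of normal matrix models [9].

Our results concern linear dynamics and the exact solution of (2). This solution is exponentially large in $N$, as follows from Jensen's formula applied to $1-n^\top R(z)m$ outside a disc slightly larger than $\mathbb D$. Its size is what allows rank-one feedback to reshape the bulk, and we make no claim about noisy or regularized training. For $g>1$, the bounded solution of (1) is not attracting, so the readout must be computed from (2) rather than from a forward simulation. Target eigenvalues inside the disc, and possible outliers between $\Omega^*$ and its convex hull, remain open.

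## 4 Appendix

We prove Proposition 1 first, then Theorem 3, and then Theorem 2 and Corollary 4. Subspaces are complexified when needed, and $\|\cdot\|_F$ denotes the Frobenius norm.

### 4.1 Analysis of the droplet

Since $Q$ is smooth near $\mathbb D$, the following standard facts apply [13, Chapter I], [10].

- The potential $u_\varrho$ is continuous, $U\ge0$ on $\mathbb D$, and $U=0$ on $\Omega$.
- Conversely, suppose a measure of mass $1-\alpha$ on $\mathbb D$ has potential $u$, and $Q-2u$ attains its minimum over $\mathbb D$ at every point of its support. Then this measure is $\varrho$.
- The function $2u_\varrho+\gamma$ is the largest subharmonic function that is at most $Q$ on $\mathbb D$ and at most $2(1-\alpha)\log|z|+O(1)$ at infinity.
- If $\Omega$ lies in the interior of $\mathbb D$, then $\varrho$ has density $\Delta Q/4\pi$ on $\Omega$.

**Proof of Proposition 1.** The complement of $\Omega$ is connected. Indeed, on a bounded component of it, $U$ would be strictly subharmonic with zero boundary values, and hence negative.

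Let $\nu'\ge\nu$ with $\nu'\neq\nu$, and use primes for the corresponding objects. Up to a constant, $W=U'-U$ is twice the logarithmic potential of $\varrho-\varrho'-(\nu'-\nu)$, a signed measure of mass zero. Thus $W$ extends to a non-constant superharmonic function outside $\Omega$, including at infinity. On $\Omega$ we have $W=U'\ge0$. The minimum principle gives $W>0$ off $\Omega$, and so $\Omega^*(\nu')\subset\Omega(\nu)$.

Comparison with zero load now gives $\Omega^*\subset\{|z|\le g\}$. The density of $\varrho$ is therefore $\Delta Q/4\pi=1/(\pi g^2)$, and $U$ is $C^1$ in $\mathbb D$.

Suppose a rightmost point of $\Omega(\nu)$ belonged to $\Omega^*(\nu')$. Both $U$ and $U'$ would have an interior minimum there, so $W$ and $\nabla W$ would vanish. This contradicts Hopf's lemma on a small disc touching the point from the right. Part 2 follows.

It remains to find a real point in $\Omega^*$. Write $z=s+iy$. If $s>0$, replacing $s$ by $-s$ decreases $Q$. If $s\le0$, then $|s-\lambda|>g$ and $|z-\lambda||z-\bar\lambda|\le|s-\lambda|^2+y^2$. Hence $2h(z)-2h(s)\le\alpha y^2/g^2$, which gives $Q(s)\le Q(z)$.

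So $Q$ attains its minimum over $\mathbb D$ at a real point $z_0$. On $\Omega$ we have $2u_\varrho+\gamma=Q\ge Q(z_0)$. The minimum principle extends the bound $2u_\varrho+\gamma\ge Q(z_0)$ to the whole plane. Therefore $U(z_0)\le0$, and $z_0\in\Omega^*$. ∎

### 4.2 Statistics of the connectivity in a basis adapted to the target

Let $p(z)=\prod_k(z-\lambda_k)$, which is a real polynomial. Define
$$w=p(J)^{-1}m,\qquad V_j=V_j(p)=\operatorname{span}\{w,Jw,\dots,J^{j-1}w\}.$$
By partial fractions, $V_K=V$. Let $e_1,\dots,e_N$ be the Gram–Schmidt basis of this flag. In this basis $J$ becomes an upper Hessenberg matrix $H$, with subdiagonal entries $b_j=H_{j+1,j}>0$.

For $\kappa\in\{K,K+1\}$, we may instead complete $e_1,\dots,e_\kappa$ by a uniformly random orthonormal basis of $V_\kappa^\perp$. Then $J$ takes the form
$$\begin{pmatrix}A&Y\\ \beta e_\kappa^\top&D_\kappa\end{pmatrix},\qquad D_K=D.\tag{6}$$

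**Lemma 5.** *The density of $H$ is proportional to*
$$e^{-N\|H\|_F^2/2g^2}\ \prod_{j<N}b_j^{N-j-1}\ \frac{|\det p(H)|}{\|p(H)e_1\|^N},\tag{7}$$
*and the denominator depends only on the first $K$ columns. In (6), conditionally on $(A,\beta)$, the pair $(Y,D_\kappa)$ has density proportional to $|\det p(J)|$ with respect to independent $\mathcal N(0,g^2/N)$ entries.*

**Proof.** Given $J$, the vector $w$ is Gaussian. Integrating out its length shows that $e_1=w/\|w\|$ has density $|\det p(J)|\,\|p(J)e_1\|^{-N}$ with respect to the uniform law on the sphere. This weight is invariant under orthogonal changes of basis. Its denominator involves only $J|_{V_K}$, because $\deg p=K$.

Without the weight, $e_1$ is independent of $J$, and the usual Householder reduction applies (see, e.g., [14]). Step $j$ reveals column $j$. This column has independent Gaussian entries in rows $1,\dots,j$, and an independent entry $b_j\sim gN^{-1/2}\chi_{N-j}$ below them. The later columns remain independent Gaussian vectors. Restoring the weight proves both statements. ∎

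**The good event.** For each fixed $k$, we have $\limsup_N\|J^k\|\le(k+1)g^k$ almost surely [15]. Choose $k$ with $(k+2)g^k<r^k$. Gaussian concentration then shows that, for a suitable constant $C_0$, the event
$$G_N=\{\|J^s\|\le C_0r^s\text{ for all }s\ge0\}$$
has high probability. On $G_N$, the resolvent $R(z)$ is uniformly bounded at any fixed distance from $\mathbb D$.

**Regimes.** A *regime* consists of an infinite set of sizes $N$, targets satisfying (3) with the given $\Lambda$ and $\nu$, and events $B_N\subset G_N$ of probability $e^{-o(N)}$. A property holds with high probability unless it fails throughout some regime. We use two operations on regimes.

- *Refinement.* Given countably many bounded random quantities, we can shrink the events and pass to a subsequence so that each quantity converges to a constant, uniformly on $B_N$. This follows from the pigeonhole principle and a diagonal argument.
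- *Diagonal selection.* Given a sequence of regimes, we obtain a new one by taking one sufficiently large $N$ from each.

All $o(1)$ terms below are uniform on $B_N$.

### 4.3 Analysis of weakly coupled modes

In this section we use (6) with $\kappa=K+1$. We write $D_1=D_{K+1}$ and $d=N-K-1$, and let $P_1$ be the projection onto $V_{K+1}^\perp$.

An *$\eta$-mode at $z\in\mathbb D$* is a complex unit vector $v\perp V_{K+1}$ that satisfies one of the following conditions:

- **(L)** $\|v^\top(J-z)\|\le\eta$.
- **(R)** $\|P_1(J-z)v\|\le\eta$, and $\|P_1R(\lambda)v-(\lambda-z)^{-1}v\|\le\eta$ for all $\lambda\in\Lambda$.

**Proposition 6.** *If a regime has $o(1)$-modes at $z$, then $z\in\Omega^*$.*

The proof uses regularized determinants, as in Girko's Hermitization and the construction of Brown's measure. For a square matrix $M$ with singular values $\sigma_j$, set
$$\det{}_\delta M=\prod_j(\sigma_j+\delta)=\max_{\|E\|\le\delta}|\det(M+E)|,$$
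where the maximum is over complex matrices. The functions $N^{-1}\log\det_\delta(z-D_1)$ are subharmonic in $z$ and locally equicontinuous in $(z,\delta)$ for $\delta>0$. After refinement, they converge to functions $u_\delta(z)$. By interlacing, these limits do not change if $D_1$ is perturbed by a matrix of bounded rank and norm.

Put
$$u=\inf_{\delta>0}u_\delta,\qquad \widetilde U=Q-2u.$$
Then $u$ is subharmonic, $u(\bar z)=u(z)$, and $u(z)=(1-\alpha)\log|z|+o(1)$ as $z\to\infty$.

**Lemma 7.** *If the regime has $o(1)$-modes at $z$, then $\widetilde U(z)\le\widetilde U(z')$ for all real $z'\in\mathbb D$. If the modes satisfy $v^\top v=0$, this holds for all $z'\in\mathbb D$.*

**Proof.** We treat (R). In case (L) we have $v^\top R(\lambda)=(\lambda-z)^{-1}v^\top+O(\eta)$, and the same proof applies with all matrices transposed.

*Step 1: a real frame.* Multiply the $\eta$-mode $v$ by a phase so that $\operatorname{Re}v\perp\operatorname{Im}v$ and $\|\operatorname{Im}v\|\le\|\operatorname{Re}v\|$.

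If $\|\operatorname{Im}v\|\le\sqrt\eta$, then $\operatorname{Im}z=O(\sqrt\eta)$. In this case let $k=1$ and let $F_0$ be the normalized real part of $v$. Otherwise let $k=2$ and let the columns of $F_0$ be the normalized real and imaginary parts. The second case always occurs when $v^\top v=0$.

After refinement, $k$ is constant, and there is a fixed real $k\times k$ matrix $Z$ such that
$$D_1F_0=F_0Z+o(1),\qquad F_0^\top R(\lambda)F_0=(\lambda-Z)^{-1}+o(1)\quad(\lambda\in\Lambda).\tag{8}$$
If $k=1$, then $Z=z$ is real. If $k=2$, the eigenvalues of $Z$ are $z$ and $\bar z$. Correspondingly, let $Z'=z'$ if $k=1$, and let $Z'$ be a real normal matrix with eigenvalues $z',\bar z'$ if $k=2$.

*Step 2: many nearby frames.* Fix small $\varepsilon,\delta>0$, and let $\mathcal LF=D_1F-FZ$ on $\mathbb R^{d\times k}$. Consider all $F=F_0+\xi$ with
$$\|\mathcal L\xi\|_F^2+\delta^2\|\xi\|_F^2\le(\varepsilon\delta)^2.\tag{9}$$
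For large $N$, these satisfy
$$\|F-F_0\|_F\le\varepsilon,\qquad \|F\|_F\le2,\qquad \|\mathcal LF\|_F\le(1+\varepsilon)\varepsilon\delta .$$
Let $\mathsf b$ be the volume of the ball of radius $\varepsilon\delta$ in $\mathbb R^{dk}$. The ellipsoid (9) has volume at least $\mathsf b/\det_\delta\mathcal L$.

If $k=2$, the complexification of $\mathcal L$ is unitarily equivalent to
$$\begin{pmatrix}D_1-z&tI\\0&D_1-\bar z\end{pmatrix},\qquad |t|\le\|Z\|.$$
Conjugation by $\operatorname{diag}(I,\sqrt\delta I)$ turns both the off-diagonal block and any perturbation of norm $\delta$ into $O(\sqrt\delta)$. The maximum formula for $\det_\delta$ therefore shows that, for either value of $k$, the volume of (9) is at least
$$\mathsf b\exp\big(-Nk\,u_{C\sqrt\delta}(z)-o(N)\big).\tag{10}$$

*Step 3: moving the eigenvalue.* For each such $F$, set
$$J'=J+F(Z'-Z)F^+,\qquad F^+=(F^\top F)^{-1}F^\top .$$
Only the block $D_1$ changes. For fixed $F$, the map $J\mapsto J'$ is a translation. By (8) and the matrix determinant lemma,
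$$\|J'\|_F^2-\|J\|_F^2=\|Z'\|_F^2-\|Z\|_F^2+O(\varepsilon),\qquad
\frac{\det(\lambda-J')}{\det(\lambda-J)}=\frac{\det(\lambda-Z')}{\det(\lambda-Z)}\,(1+O(\varepsilon)),$$
uniformly for $\lambda\in\Lambda$. Moreover $\|Z\|_F^2\ge k|z|^2$ and $\|Z'\|_F^2=k|z'|^2$. The conditional density $\rho$ of Lemma 5 therefore satisfies
$$\rho(J)\le\rho(J')\exp\Big(\frac{Nk}2\big(Q(z')-Q(z)\big)+C\varepsilon N\Big).\tag{11}$$

*Step 4: few frames for each image.* Fix $J'$ and let $\mathcal L'F=D_1'F-FZ'$. Any frame $F$ that leads to $J'$ satisfies $\mathcal L'F=\mathcal LF$. Hence
$$\|\mathcal L'F\|_F^2+\varepsilon^4\delta^2\|F\|_F^2\le(1+3\varepsilon)^2(\varepsilon\delta)^2 .$$
Since $\sigma+\varepsilon^3\delta\le\sqrt{1+\varepsilon^2}\sqrt{\sigma^2+\varepsilon^4\delta^2}$, these frames fill a volume of at most $\mathsf b\,e^{C\varepsilon N}/\det_{\varepsilon^3\delta}\mathcal L'$.

The matrix $Z'$ is normal, and $J'$ differs from a matrix in $B_N$ by a perturbation of bounded rank and norm. This volume is therefore at most
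$$\mathsf b\exp\big(-Nk\,u(z')+C\varepsilon N+o(N)\big).\tag{12}$$

*Step 5: comparison.* Integrate (11) over $J$ in $B_N$ and $F$ in the ellipsoid (9). The left side is at least $e^{-o(N)}$ times (10). On the right side, change variables from $J$ to $J'$ at fixed $F$, integrate over $F$ using (12), and use that $\rho$ is a probability density. Taking logarithms gives
$$Q(z)-2u_{C\sqrt\delta}(z)\le Q(z')-2u(z')+C\varepsilon .$$
Letting $\delta\to0$ and $\varepsilon\to0$ proves the lemma. ∎

**Proof of Proposition 6.** We first show that $u=u_\varrho$. After refinement, the third smallest singular value of $\zeta-D_1$ converges locally uniformly to a function $s(\zeta)$.

Suppose $s(\zeta_0)>0$. There is a perturbation $E$ of rank at most two and bounded norm such that $\zeta-D_1+E$ has a uniformly bounded inverse near $\zeta_0$. There, the harmonic function $N^{-1}\log|\det(\zeta-D_1+E)|$ equals $u_\delta+O(\delta)+o(1)$. Hence $u$ is harmonic near $\zeta_0$.

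Suppose instead $s(\zeta_0)=0$. Then there is a three-dimensional space of vectors with $v^\top(D_1-\zeta_0)=o(\|v\|)$. It contains a unit vector with $v^\top\beta=0$ and $v^\top v=0$. By (6), this vector satisfies (L) with $\eta=o(1)$, which forces $\zeta_0\in\mathbb D$. Lemma 7 shows that $\zeta_0$ minimizes $\widetilde U$ over $\mathbb D$.

Thus $u$ is the potential of a measure of mass $1-\alpha$ on $\mathbb D$, and $Q-2u$ is minimal on its support. By Appendix 4.1, $u=u_\varrho$.

Finally, apply Lemma 7 with a real $z'\in\Omega^*$, which exists by Proposition 1. It gives $U(z)\le U(z')=0$. ∎

### 4.4 Analysis of the connectivity near the interface

After refinement of a regime, the entries $H_{K+i,K+j}$ converge for all $i,j\in\mathbb Z$. They define a bounded real Hessenberg operator $X$ on $\ell^2(\mathbb Z)$, which we call a *local limit*.

Each entry of a power of a Hessenberg matrix is a finite sum over nearby indices. Powers of $H$ therefore converge entrywise to those of $X$, and $\|X^s\|\le C_0r^s$. By the Neumann series, the resolvents converge entrywise, uniformly for $\lambda\in\Lambda$. Their $(j,i)$ entries are $O(\theta^{j-i})$ for $j\ge i$, with a fixed $\theta<1$.

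Define
$$\Psi=X^\top+g^2\int(\lambda-X)^{-1}d\nu(\lambda).$$

**Lemma 8.** *Every local limit satisfies, for all $j\ge1$,*
$$\Psi_{ji}=0\quad(i\le j),\qquad \Psi_{j,j+1}X_{j+1,j}=g^2(1-\alpha).\tag{13}$$
*In particular, $|X_{ij}|\le C\theta^{|i-j|}$ for all $i$ and all $j\ge1$.*

**Proof.** Add a small $t$ to $H_{K+i,K+j}$. The denominator of (7) does not change. On $B_N$, the logarithm of the density changes by
$$N\big(-t\Psi_{ji}/g^2+O(t^2)+o(1)\big).$$
If $\Psi_{ji}\ne0$, a suitable fixed $t$ would map $B_N$ to a set of probability at least $e^{cN-o(N)}$. This is impossible.

Similarly, multiply $b_{K+j}$ by $1+t$. Including the Jacobian, the logarithm of the weight changes by
$$N\Big(t\big(1-\alpha-\Psi_{j,j+1}X_{j+1,j}/g^2\big)+O(t^2)+o(1)\Big),$$
which gives the second identity. The decay of $X_{ij}$ follows from the first identity and the decay of the resolvent entries. ∎

**Lemma 9.** *For every $\varepsilon>0$ there is $\ell$ with the following property. For every local limit $X$ of every regime, and every unit vector $v$ supported on indices greater than $\ell$,*
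$$\operatorname{dist}(v^*Xv,\Gamma)\le\varepsilon .$$

**Proof.** Suppose not. Then there are local limits $X^{(n)}$ and unit vectors $v_n$, supported beyond $n$, for which $v_n^*X^{(n)}v_n$ lies more than $\varepsilon$ beyond a supporting line of $\Gamma$.

Cut the indices beyond $n$ into consecutive blocks of length $M$, discard the entries between different blocks, and average over the $M$ possible offsets. By the decay in Lemma 8, this changes the operator on these indices by $O(1/M)$ in norm. For a fixed large $M$, we may therefore assume that $v_n$ is supported on $M$ consecutive indices, with $\varepsilon/2$ in place of $\varepsilon$.

Translate these indices to the origin and take an entrywise limit $\hat X$ along a subsequence. The numerical range of $\hat X$ is not contained in $\Gamma$. The operator $\hat X$ obeys the same power bounds as before, and satisfies (13) for all $j\in\mathbb Z$.

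The corresponding $\hat\Psi$ is thus strictly upper triangular. It follows that $[\hat\Psi,\hat X]$ is upper triangular, with diagonal entries
$$\hat\Psi_{j,j+1}\hat X_{j+1,j}-\hat X_{j,j-1}\hat\Psi_{j-1,j}=0 .$$
But $[\hat\Psi,\hat X]=[\hat X^\top,\hat X]$ is symmetric, so it vanishes. Hence $\hat X$ is normal, and it must have a spectral point $z\in\mathbb D\setminus\Gamma$.

For any $\eta>0$, choose a finitely supported unit vector $v$ with $\|(\hat X-z)v\|<\eta$. The columns decay uniformly, so for large $n$ a translate of $v$, supported on indices at least 2, satisfies the same inequality for $X^{(n)}$. This translate also satisfies
$$\|(\lambda-X^{(n)})^{-1}v-(\lambda-z)^{-1}v\|\le C\eta\qquad(\lambda\in\Lambda).$$

Now regard $v$ as a vector in the regime that defines $X^{(n)}$. The coordinates of $P_1Jv$ and $P_1R(\lambda)v$ converge, and their tails decay uniformly. So $v$ is a $C\eta$-mode of type (R) at $z$ for large $N$. Diagonal selection as $\eta\to0$ contradicts Proposition 6. ∎

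Lemma 9 applies only well beyond index $K$. To reach the interface itself, we view it from the basis of a slightly smaller target.

**Lemma 10.** *The numerical range of every local limit $X$ lies in $\Gamma$.*

**Proof.** Let $v$ be a unit vector supported on $[-j,j]$, and let $v_N=\sum_iv_ie_{K+i}$. Then
$$v_N\in V_{K+j}(p),\qquad v_N\perp V_{K-j-1}(p),\qquad v_N^*Jv_N\to v^*Xv.$$
Fix $\varepsilon>0$, take $\ell$ from Lemma 9, and put $k=\ell+j+1$.

Let $L$ be a large fixed multiple of $2k$. Factor $p=p_-q$, where $q$ has $L/2$ conjugate pairs of roots. The polynomials $p_-$ have degree $K_-=K-L$ and satisfy (3) with the same $\nu$. After refinement, the same events define a local limit $X_-$ for $p_-$.

Fix $r_1\in(r,\min_\Lambda|\lambda|)$. Split $q=q_1\cdots q_k$ into monic factors of degree $L/k$. Let $q_i^\sharp$ be the monic polynomial obtained from $q_i$ by replacing each root $\lambda$ with $r_1^2/\bar\lambda$. On the circle $|\zeta|=r_1$,
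$$\Big|\frac{q_i^\sharp(\zeta)}{q_i(\zeta)}\Big|=\prod_{q_i(\lambda)=0}\frac{r_1}{|\lambda|},$$
which tends to zero as $L\to\infty$. Set
$$\varphi=\prod_{i=1}^k\Big(1-\frac{q_i^\sharp}{q_i}\Big).$$
Then $q\varphi$ is a polynomial of degree at most $L-k$. By Cauchy's formula, $\|\varphi(J)-I\|\le\varepsilon$ on $G_N$ when $L$ is large.

Counting degrees gives $\varphi(J)V_{K_-+\ell}(p_-)\subset V_{K-j-1}(p)$. The projection of $v_N$ onto $V_{K_-+\ell}(p_-)$ therefore has norm at most $\varepsilon$.

In the other direction, $q(J)v_N\in V_{K+j}(p_-)$. Approximating $1/q$ by a Taylor polynomial shows that $v_N$ lies within $\varepsilon$ of $V_{K_-+M}(p_-)$, for some $M$ independent of $N$.

Thus, in the basis of $p_-$, the vector $v_N$ is within $2\varepsilon$ of a vector supported on the indices $K_-+\ell+1,\dots,K_-+M$. Lemma 9, applied to $X_-$, gives $\operatorname{dist}(v^*Xv,\Gamma)\le C\varepsilon$, with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$, and use the density of finitely supported vectors. ∎

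### 4.5 Analysis of the trained spectrum: outliers

**Proof of Theorem 3.** Suppose the statement fails for every $C$. By diagonal selection and refinement, there are a regime, a point $z\notin\Gamma$, and unit vectors $y_N\perp V_K$ such that
$$y_N^\top(D-z)=o(1).$$
We may assume that the coordinates of $y_N$ along $e_{K+1},e_{K+2},\dots$ converge to those of a vector $y\in\ell^2$. Each column of a Hessenberg matrix contributes only finitely many terms to this equation. Hence
$$\sum_{i\ge1}y_iX_{ij}=zy_j\qquad(j\ge1).$$

If $y\ne0$, then $z$ lies in the numerical range of $X$. This contradicts Lemma 10.

If $y=0$, the $e_{K+1}$ coordinate of $y_N$ tends to zero. This is the only coordinate that contributes to the first $K$ columns of $y_N^\top H$, so $y_N^\top(J-z)=o(1)$. In particular $z\in\mathbb D$. Deleting that coordinate and normalizing gives an $o(1)$-mode of type (L) at $z$. This contradicts Proposition 6. ∎

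### 4.6 Analysis of the trained spectrum: bulk

We use the large deviation principle of [16]. It states that the spectral measure of a $d\times d$ matrix with independent real $\mathcal N(0,1/d)$ entries satisfies a large deviation principle on conjugation-symmetric probability measures, with speed $d^2$ and good rate function
$$\frac12\Big(\int|z|^2d\mu-\iint\log|z-w|\,d\mu\,d\mu\Big)-\frac38 .$$

Let $\mathbb E_0$ denote expectation when $D$ has independent $\mathcal N(0,g^2/N)$ entries and size $d=N-K$. After rescaling, $\varrho_N=N^{-1}\sum_j\delta_{z_j}$ satisfies the principle under this law, with speed $N^2$ and rate
$$I(\mu)=\frac12\Big(\int\frac{|z|^2}{g^2}d\mu-\iint\log|z-w|\,d\mu\,d\mu\Big)+\text{const}.$$
For measures on $\mathbb D$, we have $I(\mu)-\int h\,d\mu=\mathcal E(\mu)/2+\text{const}$.

**Proof of Theorem 2.**

*Step 1: the law of $D$.* Use (6) with $\kappa=K$, and condition on $(A,\beta)$. Let $\psi_k=(\lambda_k-D)^{-1}\beta$. Taking a Schur complement gives
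$$\det(\lambda_k-J)=\det(\lambda_k-D)\,T_k,\qquad T_k=\det(\lambda_k-A)-e_K^\top\operatorname{adj}(\lambda_k-A)\,Y\psi_k .$$

Any affine function $T$ of a Gaussian vector satisfies $\exp\mathbb E\log|T|\ge c\|T\|_{L^2}$ and $\|T\|_{L^K}\le C\sqrt K\|T\|_{L^2}$. By the inequalities of Jensen and Hölder, integration over Gaussian $Y$ gives
$$\mathbb E_Y\prod_k|T_k|=e^{O(N\log N)}\prod_k\Big(|\det(\lambda_k-A)|^2+\frac{g^2}N\|e_K^\top\operatorname{adj}(\lambda_k-A)\|^2\|\psi_k\|^2\Big)^{1/2}.$$

Let $\mathcal A$ be the event that $D$ has its spectrum in $\mathbb D$ and $\|(\lambda-D)^{-1}\|\le C$ on $\Lambda$. It has high probability by Theorem 3. On $\mathcal A$ we have $\|\psi_k\|\le C\|\beta\|$, while $\|\psi_k\|\ge\|\beta\|/2N$ whenever $\|D\|\le N$.

The factors that depend on $(A,\beta)$ cancel upon normalization. So, for any weak neighbourhood $\mathcal O$ of $\varrho$, Lemma 5 gives
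$$\mathbb P(\mathcal A,\ \varrho_N\notin \mathcal O)\le e^{CN\log N}\,
\frac{\mathbb E_0\big[|\det p(D)|;\ \mathcal A,\ \varrho_N\notin \mathcal O\big]}{\mathbb E_0\big[|\det p(D)|;\ \|D\|\le N\big]} .\tag{14}$$

*Step 2: the numerator.* On $\mathbb D$, the functions $N^{-1}\log|p|$ converge uniformly to $h$. Put $S=\int h\,d\varrho-I(\varrho)$. Since $\varrho$ is the unique minimizer of $\mathcal E$, the upper bound in Varadhan's lemma shows that the numerator is at most $e^{N^2(S-c)}$, for some $c>0$.

*Step 3: the denominator.* Here we must smooth the singularities of $\log|p|$. Fix a large $M$, and let $0\le t\le\tau$. On the set $\|D\|_F^2\le MN$, the shift $D\mapsto D+tI$ changes the Gaussian density by a factor of at least $e^{-C_M\tau N^2}$. Averaging over $t$ and applying Jensen's inequality, we find that the denominator is at least
$$e^{-C_M\tau N^2}\,\mathbb E_0\Big[e^{N^2\int h_{N,\tau}\,d\varrho_N};\ \|D\|_F^2\le MN\Big],\qquad
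h_{N,\tau}(z)=\frac1{N\tau}\int_0^\tau\log|p(z+t)|\,dt .$$

For fixed $\tau$, the functions $h_{N,\tau}$ are uniformly bounded below. They converge locally uniformly to a continuous function $h_\tau$, and $h_\tau\to h$ uniformly on $\mathbb D$ as $\tau\to0$.

Choose $M$ so that $\|D\|_F^2>MN$ has Gaussian probability at most $e^{-N^2(I(\varrho)+1)}$. Apply the large deviation lower bound to small neighbourhoods of $\varrho$, and then let $\tau\to0$. This shows that the denominator is at least $e^{N^2(S-o(1))}$.

The right side of (14) is therefore at most $e^{-cN^2/2}$ for large $N$, which proves the theorem. ∎

### 4.7 Relaxation rate and critical load

**Proof of Corollary 4.** Write $a^*(\alpha)=\max\operatorname{Re}\Omega^*(\alpha\hat\nu)$. By Proposition 1,
$$a(\alpha)\le a^*(\alpha)<a(\alpha')\qquad\text{for }\alpha'<\alpha.\tag{15}$$
Thus $a$ is strictly decreasing, and $a^*=a$ at its continuity points.

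*Part 1.* Theorem 2 gives order $N$ eigenvalues near any rightmost point of $\Omega$. Theorem 3 excludes eigenvalues with real part above $a^*(\alpha)+\varepsilon$. Integrating $e^{t(z-1)}(z-D)^{-1}$ along the boundary of the $\varepsilon$-neighbourhood of $\Gamma$ gives the semigroup bound.

*Part 2.* The droplet fills a fraction $1-\alpha$ of the disc of radius $g>1$. Hence $a(\alpha)>1$ for small $\alpha$, and $\alpha_c>0$.

Next, suppose $z\in\Omega$ and $\operatorname{Re}z\ge1$. The inequality $U(z)\le U(-\bar z)$ reads
$$\alpha\int\log\frac{|\bar z+\lambda|}{|z-\lambda|}\,d\hat\nu(\lambda)\le u_\varrho(z)-u_\varrho(-\bar z).$$
The left side is at least $c\alpha$, because $|\bar z+\lambda|^2-|z-\lambda|^2=4\operatorname{Re}z\ge4$. The right side tends to zero uniformly as $\alpha\to1$, because $\varrho$ has bounded density and vanishing mass. So no such $z$ exists for $\alpha$ close to 1, and $\alpha_c<1$.

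By (15), $a^*(\alpha)<1$ for every $\alpha>\alpha_c$, and $a(\alpha)>1$ for every $\alpha<\alpha_c$. The two claims now follow from Theorems 3 and 2, respectively.

*Part 3.* In this limit, $Q$ converges uniformly on $\mathbb D$ to $|z|^2/g^2$, up to an additive constant. The extremal description of $2u_\varrho+\gamma$ in Appendix 4.1 shows that $U$ then converges uniformly as well. Its limit vanishes exactly on the disc of radius $g\sqrt{1-\alpha}$. The droplet is eventually contained in any neighbourhood of this disc, and it has the same area. Hence $a(\alpha)\to g\sqrt{1-\alpha}$, and the limit of $\alpha_c$ follows by monotonicity. ∎
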